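# AN ELEMENTARY CONVERGENCE PROOF FOR THE SYMMETRIC HIGHER-ORDER POWER METHOD WITH CONVEX OR CONCAVE FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia stated that the symmetric higher-order power method converges to a local maximum (minimum) on the unit sphere when the tensor has even order and a convex (concave) associated form, except for initializations that lead to saddle points. Their argument gives convergence of the function values. Later proofs that the iterates of such methods converge use either a finiteness assumption or the Łojasiewicz gradient inequality. We give a short proof that needs neither. Each iterate is compared with a point of least gradient on its level set, and a count of monomials shows that these points can be chosen to form finitely many coordinatewise monotone sequences. Whenever the first step is defined, the iterates converge, up to an alternating sign in the concave case. For a nonstationary initialization, the limit is a local maximum (minimum) or a saddle point.

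**Key words.** supersymmetric tensors, rank-1 approximation, higher-order power method, convergence of iterates, talweg

**AMS subject classifications.** 15A18, 15A69, 65K05

## 1. Introduction

A real tensor of order $N$ is *supersymmetric* if reordering the indices never changes an entry. Such a tensor determines a homogeneous polynomial $g$ of degree $N$, and finding its best symmetric rank-1 approximation amounts to maximizing $|g|$ on the unit sphere [4]. The symmetric higher-order power method (S-HOPM) approaches this problem by repeatedly replacing a unit vector with the normalized gradient of $g$ at that vector.

The method can oscillate. The main theorem of Kofidis and Regalia [10, Theorem 4] asserts that it converges to a local maximum (minimum) if $N$ is even and $g$ is convex (concave), saddle points and the "crest lines" leading to them being excepted. Their proof shows that the values of $g$ are monotone and bounded. As Kolda and Mayo point out [11, section 3.2], this does not establish convergence of the vectors. For a shifted version of the method, they obtain that convergence when the tensor has finitely many real eigenvectors [11, Theorem 4.4].

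Kileel and Pereira [9] removed the finiteness assumption for the shifted method, and theirs is the closest complete proof known to us. Like Uschmajew's proof for the nonsymmetric method [15], it rests on the Łojasiewicz gradient inequality [14]. Once that inequality and the convergence theorem derived from it [1] are granted, little remains to be done. The difficulty then lies in the inequality, whose usual proofs require the structure theory of semialgebraic or subanalytic sets, or resolution of singularities; see [5, 12].

Our purpose is to prove the whole theorem without this machinery. We use calculus, a dimension count, and the fact that two coprime polynomials in two variables have finitely many common zeros. The central observation is that, if $\mathbf v_k$ minimizes $\|\nabla g\|$ among the unit vectors on the same level as the iterate $\mathbf u_k$, then in the convex case

$$\|\mathbf u_{k+1}-\mathbf u_k\|\le \mathrm{const}\cdot\|\mathbf v_l-\mathbf v_k\|\qquad\text{for every } l>k. \tag{1.1}$$

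Since $l$ is arbitrary, it is enough to split the $\mathbf v_k$ into finitely many subsequences with monotone coordinates. The sum of the steps is then bounded by telescoping sums.

Several ingredients are borrowed. Curves of least gradient, or *talwegs*, were used to control gradient trajectories by Kurdyka [12] and by D'Acunto and Kurdyka [3]. Bolte, Daniilidis, Ley, and Mazet [2] relate them to Łojasiewicz-type inequalities and to discrete gradient methods. Inequality (1.1) is a discrete counterpart of the comparison in [3]. The perturbation by high even powers in Lemma 1 follows Hanzon and Jibetean [7], and Lemma 2 is classical. The ascent estimate is that of [10] in quantitative form; compare [8]. Our contribution is the direct use of (1.1), combined with an elementary selection of the points $\mathbf v_k$.

Sections 2 and 3 give the definitions and the precise statement. The proof occupies sections 4 and 5. Section 6, on which the proof does not depend, examines the exceptional initializations, and section 7 contains closing remarks.

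**1.1. Notation.** Vectors in $\mathbb R^M$ are written in bold, and $x_i$ is the $i$th coordinate of $\mathbf x$. The inner product and norm are Euclidean, and $\Sigma$ is the unit sphere. Polynomials have real coefficients, and degree means total degree.

## 2. Basic definitions

Throughout, $\mathcal T$ is a supersymmetric $M\times\cdots\times M$ tensor of even order $N\ge2$.

**DEFINITION 1 (associated form).** *The form associated with $\mathcal T$ is*

$$g(\mathbf x)=\sum_{i_1,\dots,i_N}\mathcal T_{i_1,\dots,i_N}\,x_{i_1}\cdots x_{i_N}.$$

It satisfies Euler's identity,

$$\langle\nabla g(\mathbf x),\mathbf x\rangle=Ng(\mathbf x). \tag{2.1}$$

**DEFINITION 2 (stationary and saddle points).** *A point $\mathbf u\in\Sigma$ is stationary if $\nabla g(\mathbf u)$ is a multiple of $\mathbf u$. Local maxima and minima are those of the restriction of $g$ to $\Sigma$, and need not be strict. A saddle point is a stationary point that is neither.*

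**DEFINITION 3 (flattest point).** *For $t\in g(\Sigma)$, a flattest point at level $t$ is a minimizer of $\|\nabla g\|$ on the compact set $\{\mathbf u\in\Sigma: g(\mathbf u)=t\}$.*

## 3. Problem statement

By supersymmetry, contracting $\mathcal T$ with $N-1$ copies of $\mathbf x$ gives $\nabla g(\mathbf x)/N$. The S-HOPM [10, Algorithm 2] is therefore the iteration

$$\mathbf u_0\in\Sigma,\qquad \mathbf u_{k+1}=\Phi(\mathbf u_k),\qquad \Phi(\mathbf x)=\frac{\nabla g(\mathbf x)}{\|\nabla g(\mathbf x)\|}. \tag{3.1}$$

If $g$ is convex, then $g(\mathbf x)=\frac12(g(\mathbf x)+g(-\mathbf x))\ge g(\mathbf 0)=0$. Its zeros are thus global minimizers, and with (2.1) this shows that $g$ and $\nabla g$ vanish at the same points. The same holds for concave $g$. Hence the condition $g(\mathbf u_0)\ne0$ below says exactly that the first step is defined.

**THEOREM 1 (convergence of the S-HOPM).** *Let $N$ be even, let $g$ be convex on $\mathbb R^M$, and let $\mathbf u_0\in\Sigma$ satisfy $g(\mathbf u_0)\neq0$.*

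(i) *All iterates are defined, and the values $g(\mathbf u_k)$ are nondecreasing and convergent.*

(ii) *The sum $\sum_k\|\mathbf u_{k+1}-\mathbf u_k\|$ is finite, and $\mathbf u_k$ converges to a stationary point $\mathbf u_*$.*

(iii) *If $\mathbf u_0$ is stationary, the sequence is constant. Otherwise $\mathbf u_*$ is not a local minimum, so it is a local maximum unless $\mathbf u_0$ leads to a saddle point.*

*If $g$ is concave instead, the same statements hold for $(-1)^k\mathbf u_k$, with nonincreasing values and with maxima and minima interchanged.*

This is [10, Theorem 4] with its exceptions made explicit. Crest lines are not defined there, and we take them to consist of the initializations whose iterates converge to a saddle point. Section 6 shows that the exceptions in (iii) are necessary. The sign in the concave case has no effect on the rank-1 approximations $g(\mathbf u_k)\mathbf u_k^{\otimes N}$, which converge in both cases.

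## 4. Properties of the flattest points

We first show that flattest points can be chosen with every coordinate on one plane algebraic curve.

**LEMMA 1 (algebraic relation).** *There is a nonzero polynomial $Q(t,y)$ such that every level $t\in g(\Sigma)$ has a flattest point $\mathbf v$ with $Q(t,v_i)=0$ for $i=1,\dots,M$.*

*Proof.* Put $D=2N+1$, $m=2D^M$, and $q(t,\mathbf x)=(g(\mathbf x)-t)^2+(\|\mathbf x\|^2-1)^2$. For $j=1,2,\dots$, let

$$E_j(t,\mathbf x)=\|\nabla g(\mathbf x)\|^2+j\,q(t,\mathbf x)+\frac1j\sum_{i=1}^M x_i^{D+1},$$

and let $Z_j$ be the set of pairs $(t,\mathbf x)$ at which $\nabla_{\mathbf x}E_j=\mathbf 0$.

The first two terms of $E_j$ have degree at most $2N$. On $Z_j$, therefore, each $x_i^D$ equals a polynomial in $(t,\mathbf x)$ of degree less than $D$. By repeated substitution, any polynomial of degree at most $m$ agrees on $Z_j$ with a linear combination of the $(m+1)D^M$ monomials

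$$t^ax_1^{b_1}\cdots x_M^{b_M},\qquad 0\le a\le m,\quad 0\le b_1,\dots,b_M<D.$$

For fixed $i$, there are $(m+1)(m+2)/2>(m+1)D^M$ monomials $t^ax_i^b$ with $a+b\le m$, so they satisfy a nontrivial linear relation on $Z_j$. Write each of these $M$ relations as a polynomial in $(t,y)$ and multiply them. The product $Q_j$ is nonzero, has degree at most $Mm$, and satisfies

$$Q_j(t,x_i)=0\qquad\text{for all }(t,\mathbf x)\in Z_j\text{ and all }i. \tag{4.1}$$

Scale the coefficient vector of $Q_j$ to unit norm, and pass to a subsequence along which $Q_j\to Q\ne0$.

Now fix $t\in g(\Sigma)$ and a flattest point $\mathbf w$ at that level. Since $D+1$ is even, $E_j(t,\cdot)$ tends to infinity with $\|\mathbf x\|$ and has a minimizer $\mathbf x_j$. Then $(t,\mathbf x_j)\in Z_j$, and

$$\|\nabla g(\mathbf x_j)\|^2+j\,q(t,\mathbf x_j)\le E_j(t,\mathbf w)\le\|\nabla g(\mathbf w)\|^2+1/j.$$

Thus $q(t,\mathbf x_j)\to0$. Along our subsequence the $\mathbf x_j$ therefore have a cluster point $\mathbf v\in\Sigma$, with $g(\mathbf v)=t$ and $\|\nabla g(\mathbf v)\|\le\|\nabla g(\mathbf w)\|$. This is a flattest point, and (4.1) gives $Q(t,v_i)=0$ in the limit. $\square$

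**LEMMA 2 (monotone branches).** *Let $Q(t,y)$ be a nonzero polynomial and let $t_*\in\mathbb R$. For some interval $J=(t_*-\varepsilon,t_*)$, the zeros of $Q$ in $J\times\mathbb R$ lie on the graphs of finitely many monotone functions on $J$.*

*Proof.* By factoring, we may assume that $Q$ is irreducible. If it involves only one variable, its zeros form finitely many horizontal or vertical lines, and the claim is clear.

Otherwise $\partial_tQ$ and $\partial_yQ$ are nonzero and of lower degree than $Q$. Each is therefore coprime to $Q$ and has only finitely many zeros in common with it [6, section 1.6]. Choose $J$ to avoid the $t$-coordinates of these points and the zeros of the leading coefficient of $Q$ as a polynomial in $y$. For $t\in J$, the real roots of $Q(t,\cdot)$ are then simple and locally bounded. By the implicit function theorem their number is constant on $J$ and, listed in increasing order, they are continuously differentiable functions of $t$. Their derivatives $-\partial_tQ/\partial_yQ$ never vanish. $\square$

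## 5. Convergence of the S-HOPM

*Proof of Theorem 1.* The map $\Phi$ is odd, so replacing $g$ by $-g$ replaces $\mathbf u_k$ by $(-1)^k\mathbf u_k$. It suffices to treat convex $g$.

(i) For $\mathbf u\in\Sigma$ with $g(\mathbf u)>0$, let $d(\mathbf u)=\|\Phi(\mathbf u)-\mathbf u\|$. By (2.1), $\|\nabla g(\mathbf u)\|\ge Ng(\mathbf u)$ and

$$d(\mathbf u)^2=2-\frac{2Ng(\mathbf u)}{\|\nabla g(\mathbf u)\|}. \tag{5.1}$$

Convexity gives

$$g(\Phi(\mathbf u))-g(\mathbf u)\ge\langle\nabla g(\mathbf u),\Phi(\mathbf u)-\mathbf u\rangle=\tfrac12\|\nabla g(\mathbf u)\|\,d(\mathbf u)^2\ge g(\mathbf u)\,d(\mathbf u)^2.$$

Write $t_k=g(\mathbf u_k)$ and $d_k=d(\mathbf u_k)$. By induction all iterates are defined, and

$$t_{k+1}-t_k\ge t_0\,d_k^2. \tag{5.2}$$

As $g$ is bounded on $\Sigma$, the $t_k$ have a limit $t_*$.

(ii) If some $d_k$ vanishes, the sequence has reached a fixed point and we are done. Assume that none does, so that $t_k$ increases strictly to $t_*$.

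Let $C\ge t_0$ bound the norms of the gradient and Hessian of $g$ on the unit ball. Take $\mathbf v,\mathbf w\in\Sigma$ with $g(\mathbf v)>0$, and put $\delta=\|\mathbf w-\mathbf v\|$. Since $\langle\mathbf v,\mathbf w-\mathbf v\rangle\le0$, we have

$$\langle\Phi(\mathbf v),\mathbf w-\mathbf v\rangle\le\langle\Phi(\mathbf v)-\mathbf v,\mathbf w-\mathbf v\rangle\le d(\mathbf v)\,\delta.$$

Taylor's formula now gives

$$g(\mathbf w)-g(\mathbf v)\le C\delta\,(d(\mathbf v)+\delta). \tag{5.3}$$

Let $\mathbf v_k$ be the flattest point at level $t_k$ supplied by Lemma 1. By (5.1), $d(\mathbf v_k)\le d_k$. For $l>k$ and $\delta=\|\mathbf v_l-\mathbf v_k\|$, inequalities (5.2) and (5.3) yield

$$t_0\,d_k^2\le t_l-t_k=g(\mathbf v_l)-g(\mathbf v_k)\le C\delta\,(d_k+\delta).$$

If $\delta\le d_k$, it follows that $t_0d_k\le2C\delta$. If $\delta>d_k$, the same bound holds because $C\ge t_0$. Hence

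$$d_k\le\frac{2C}{t_0}\,\|\mathbf v_l-\mathbf v_k\|\qquad\text{for all }l>k. \tag{5.4}$$

Apply Lemma 2 to $Q$ and $t_*$. For all large $k$ we have $t_k\in J$, so each coordinate of $\mathbf v_k$ is the value at $t_k$ of one of finitely many monotone functions. Sort these $k$ into finitely many classes according to the $M$-tuple of functions used. Along a class $k_1<k_2<\cdots$, every coordinate of $\mathbf v_{k_n}$ is monotone and stays in $[-1,1]$. Therefore

$$\sum_n d_{k_n}\le\frac{2C}{t_0}\sum_n\|\mathbf v_{k_{n+1}}-\mathbf v_{k_n}\|\le\frac{2C}{t_0}\cdot2M,$$

where the last index of a finite class is left out. Only finitely many indices have been left out altogether, so $\sum_kd_k<\infty$. Thus $\mathbf u_k$ converges to some $\mathbf u_*\in\Sigma$. Since $g(\mathbf u_*)\ge t_0>0$, continuity gives $\Phi(\mathbf u_*)=\mathbf u_*$, and $\mathbf u_*$ is stationary.

(iii) By (2.1), a stationary point with $g>0$ is fixed by $\Phi$. Suppose that $\mathbf u_0$ is not stationary. If no $d_k$ vanishes, then $g(\mathbf u_k)<g(\mathbf u_*)$ for all $k$, so $\mathbf u_*$ is not a local minimum.

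Otherwise some iterate $\mathbf u\ne\mathbf u_*$ satisfies $\Phi(\mathbf u)=\mathbf u_*=\Phi(\mathbf u_*)$. By homogeneity, $\nabla g(\mathbf u)=\nabla g(s\mathbf u_*)$ for some $s>0$. Put $\mathbf w=\mathbf u-s\mathbf u_*\ne\mathbf 0$ and $\mathbf z_\tau=s\mathbf u_*+\tau\mathbf w$. The convex polynomial $\tau\mapsto g(\mathbf z_\tau)$ has equal derivatives at $0$ and $1$, so it is affine. Being nonnegative, it is constant. Its derivative at $0$ then shows that $\mathbf w\perp\mathbf u_*$. For $\tau\ne0$ we get $\|\mathbf z_\tau\|>s$ and

$$g\!\left(\frac{\mathbf z_\tau}{\|\mathbf z_\tau\|}\right)=\frac{s^N}{\|\mathbf z_\tau\|^N}\,g(\mathbf u_*)<g(\mathbf u_*).$$

Letting $\tau\to0$ shows again that $\mathbf u_*$ is not a local minimum. $\square$

## 6. On the exceptional initializations

Both exceptions in Theorem 1(iii) occur, and the second can have positive measure.

*Example 1.* For $g=2x_1^2+x_2^2$, the initialization $(0,1)$ is a fixed point and a strict minimum on $\Sigma$. Stationary initializations must therefore be excepted even when they are not saddle points.

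*Example 2.* The form $g=\alpha(x_1^2+x_2^2)^2+x_1x_2^3$ is convex for large $\alpha$. At $(\cos\theta,\sin\theta)$ it equals $\gamma(\theta)=\alpha+\cos\theta\sin^3\theta$, so $\theta=0$ is a saddle point. The iteration reads

$$\theta\mapsto\theta+\arctan\frac{\gamma'(\theta)}{4\gamma(\theta)}=\theta+\frac{3\theta^2}{4\alpha}+O(\theta^3).$$

Starting from any sufficiently small negative $\theta$, the iterates increase to $0$. A whole arc thus leads to the saddle point.

The saddle in Example 2 is degenerate. Saddles that can be detected at second order attract only a null set, as the term "crest lines" suggests. Results of this kind are usually drawn from the center-stable manifold theorem [9, 13]. The standard invariant-cone argument behind that theorem is enough here.

**THEOREM 2 (second-order saddles).** *Let $N$ be even and $g$ convex. Let $S$ be the set of stationary points at which $g$ has positive second derivative along some great circle. The initializations whose iterates converge to a point of $S$ form a null set in $\Sigma$.*

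*Proof.* At a stationary point $\mathbf u$, the Hessian $H=\nabla^2g(\mathbf u)$ satisfies $H\mathbf u=N(N-1)g(\mathbf u)\mathbf u$. The second derivative along the great circle with unit tangent $\mathbf w$ is $\mathbf w^TH\mathbf w-Ng(\mathbf u)$.

The set $K=\{g=0\}$ is convex and closed under scalar multiplication, hence a subspace. For $\mathbf w\in K$, the polynomial $\tau\mapsto g(\mathbf x+\tau\mathbf w)$ lies between $0$ and $\frac12g(2\mathbf x)$, so it is constant. Thus $g$ and $\Phi$ depend only on the projection onto $K^\perp$, the map $\Phi$ takes values in $K^\perp$, and the Hessian vanishes on $K$. Restricting to $K^\perp$, we may assume that $g>0$ on $\Sigma$.

At a minimizer of $g$ on $\Sigma$, the formulas above show that $H$ is positive definite. So $\det\nabla^2g$ is a nonzero polynomial, and $\nabla g$ is a local diffeomorphism outside a null set. Preimages of null sets under $\nabla g$ are therefore null. By homogeneity, the same is true of $\Phi:\Sigma\to\Sigma$.

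For $\mathbf u\in S$, the Jacobian $A=\Phi'(\mathbf u)=(I-\mathbf u\mathbf u^T)H/(Ng(\mathbf u))$ is symmetric and positive semidefinite, and has an eigenvalue greater than $1$. Choose $\eta>0$ so that all such eigenvalues are at least $1+4\eta$, and let $P$ project orthogonally onto the sum of their eigenspaces. Take an open ball $B\subset\mathbb R^M\setminus\{\mathbf 0\}$ about $\mathbf u$ on which $\|\Phi'-A\|\le\eta$.

Suppose that the difference $\mathbf z$ of two points of $B$ satisfies $\|(I-P)\mathbf z\|\le\|P\mathbf z\|$. The difference $\mathbf z'$ of their images then has $\|\mathbf z'-A\mathbf z\|\le2\eta\|P\mathbf z\|$, whence

$$\|P\mathbf z'\|\ge(1+2\eta)\|P\mathbf z\|\ge\|(I-P)\mathbf z'\|.$$

This estimate can be iterated while both orbits remain in $B$. Consequently, the Borel set $W$ of points whose orbits never leave $B$ meets each translate of the range of $P$ at most once. By Fubini's theorem, $W$ is null. Since $\Phi$ is constant on rays and $B$ is open, $W$ contains a radial interval through each of its points. Hence $W\cap\Sigma$ is null in $\Sigma$.

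Countably many such balls cover $S$, and an orbit converging to a point of $S$ eventually enters one of the corresponding sets $W\cap\Sigma$. Its initialization lies in a countable union of iterated preimages of null sets. $\square$

In particular, suppose that $g$ is convex and nonzero and that its stationary points on $\Sigma$ are nondegenerate. Then almost every initialization leads to a local maximum. The concave case follows by a change of sign.

## 7. Conclusions

For even-order tensors with a convex or concave form, convergence of the S-HOPM iterates follows from the comparison (5.4), a count of monomials, and the monotonicity of the branches of a plane curve. The proof of Theorem 1 needs no shift, no strict convexity, and no assumption on the stationary points. It gives finite length of the trajectory directly, although it does not supply the convergence rates that a Łojasiewicz exponent provides.

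## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities and applications*, arXiv:0802.0826, 2008.

[3] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021).

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[5] P. M. N. Feehan, *Resolution of singularities and geometric proofs of the Łojasiewicz inequalities*, arXiv:1708.09775, 2017.

[6] W. Fulton, *Algebraic Curves*, W. A. Benjamin, New York, 1969.

[7] B. Hanzon and D. Jibetean, *Global minimization of a multivariate polynomial using matrix methods*, J. Global Optim., 27 (2003), pp. 1–23.

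[8] M. Journée, Yu. Nesterov, P. Richtárik, and R. Sepulchre, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res., 11 (2010), pp. 517–553.

[9] J. Kileel and J. M. Pereira, *Subspace power method for symmetric tensor decomposition*, arXiv:1912.04007, 2019.

[10] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 863–884.

[11] T. G. Kolda and J. R. Mayo, *Shifted power method for computing tensor eigenpairs*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1095–1124.

[12] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier (Grenoble), 48 (1998), pp. 769–783.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1246–1257.

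[14] S. Łojasiewicz, *Ensembles semi-analytiques*, lecture notes, Institut des Hautes Études Scientifiques, 1965.

[15] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.
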